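\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Exact Cost of Logarithmic Thresholds in Markovian Networks with One Pooled Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the control of Markovian queueing networks with bounded jumps, linear holding costs and one pooled bottleneck to which every buffer contributes work. Thresholds of order $\log(1/\eps)$, where $\eps$ is the spare capacity, are the classical route to heavy-traffic optimality in such networks. We determine how much stock any policy must keep and what that stock costs. Under regularity conditions that we verify for load balancing, parallel-server systems and multiclass networks, we identify a convex set $\cD$ of stock vectors. For heavy-traffic optimality, the mean contents of the expensive buffers, divided by $\log(1/\eps)$, must asymptotically lie in $\cD$, and every interior point of $\cD$ suffices. The minimum steady-state cost equals the resource-pooled cost plus $(\kappa+o(1))\log(1/\eps)$, where $\kappa$ is twice the least excess holding cost of a point of $\cD$. For load balancing and for Markovian parallel-server systems, $\kappa$ is the value of an explicit linear program. For the Markovian two-server system of Harrison and of Bell and Williams, we find the critical threshold in steady state, and show that a work-conserving threshold policy is within an additive constant of the optimum.
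\end{abstract}

\section{Introduction}

Consider a network of $N$ buffers in which a controller routes and schedules tasks, and pays $h_i$ per unit time for each task held in buffer $i$. Load balancing across parallel queues is one example, and the scheduling of flexible servers is another. An optimal policy is rarely known. One therefore studies the heavy-traffic regime, in which the spare capacity $\eps$ tends to zero.

When the servers can be pooled into one bottleneck, heavy-traffic theory gives a simple prescription: store all work in the cheapest buffer, and waste no capacity while there is work. These two demands conflict, because a server that draws only on expensive buffers starves when they are kept empty. The usual compromise is to protect such buffers by thresholds of order $\log(1/\eps)$. Kelly and Laws~\cite{KL} proposed thresholds of this order for routing. Harrison~\cite{H} and Bell and Williams~\cite{BW1,BW2} used them to obtain asymptotically optimal policies for parallel servers on the diffusion scale.

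Zhou, Tan and Shroff~\cite{ZTS} proved that logarithmic thresholds suffice in steady state for pull-based load balancing. They observed that the logarithm recurs in many models, and proposed a steady-state analysis of the scheduling policies in~\cite{H,BW1} as a next step. They also conjectured that logarithmic growth is necessary for their own policy. This suggests a question that is not tied to one policy: \emph{How much work must any policy keep in the expensive buffers, and what does it cost?} We answer it for Markovian networks with bounded jumps and one pooled bottleneck, under Conditions (A1)--(A5) of Section~\ref{sec:model}. The contributions are as follows.

\begin{itemize}
\item We prove a necessary condition that holds for all policies. There is a convex set $\cD$, defined by the moment generating functions of the increments, that contains every limit point of the mean expensive stock of a heavy-traffic optimal policy, measured in units of $\log(1/\eps)$ (Theorem~\ref{thm:nec}).

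\item We prove a matching sufficient condition. Every interior point of $\cD$ is attained by a heavy-traffic optimal threshold policy that does not depend on $\eps$ (Theorem~\ref{thm:suf}).

\item We find the second term of the optimal cost. It is $(\kappa+o(1))\log(1/\eps)$, and it is attained with twice the stock that first-order optimality requires (Theorem~\ref{thm:cost}). For load balancing and Markovian parallel-server systems, $\kappa$ is given by a finite linear program (Theorem~\ref{thm:lp}).

\item We settle the steady-state question for the Markovian two-server threshold policy of~\cite{BW1}, when the shared class is the expensive one. With an explicit $\theta$, a threshold $r=o(1/\eps)$ is heavy-traffic optimal if and only if $\theta r-\log(1/\eps)\to\infty$. The work-conserving version with $r=\lceil(2/\theta)\log(1/\eps)\rceil$ has a bounded optimality gap (Theorem~\ref{thm:N}).
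\end{itemize}

\subsection{Related Work}

Complete resource pooling for parallel servers was characterized by Harrison and L\'opez~\cite{HL}. Asymptotically optimal policies for linear costs were given in~\cite{H,BW1,BW2}, and for processing networks by Ata and Kumar~\cite{AK}. These results concern the leading term of a finite-horizon or discounted cost. Several of them allow more general service times than we do. Xie, Scully, Righter and Grosof~\cite{XSRG} recently proved first-order optimality of the mean response time in a generalized switch.

The closest work is that of Meyn. He introduced safety stocks that grow logarithmically with the congestion, and proved a steady-state optimality gap of $O(\log(1/\eps))$. He did so first for particular networks~\cite{M05} and then under complete resource pooling~\cite{M09}. Our policy uses his idea of a state-dependent logarithmic stock. What is new here is the exact coefficient of the logarithm, with a lower bound over all policies that matches it.

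Sharp results were known in some small models. Teh and Ward~\cite{TW} found critical logarithmic growth rates for a threshold routing policy with two servers. Logarithmic lower bounds on delay appear in Neely's work on utility--delay tradeoffs~\cite{N}. Spencer, Sudan and Xu~\cite{SSX} found an exact logarithmic coefficient for admission control of one queue. With several expensive buffers there is a further difficulty: they can run low together, and they compete for the resources that refill them. We know of no earlier determination of the coefficient in that setting.

Our cost identity comes from the drift method of Eryilmaz and Srikant~\cite{ES}, in the form used in~\cite{ZTS}. The use of a weighted maximum, or a smooth version of it, to optimize a large-deviations exponent is due to work on buffer overflow and delay tails~\cite{SR,S,VL}. We apply it to shortages. Optimizing an exponential generator over actions is standard in risk-sensitive control; see~\cite{ADS} for queueing networks.

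\subsection{Notations}

Let $\cN=\{1,\dots,N\}$ with $N\ge2$. A vector indexed by a subset of $\cN$ is identified with its extension by zeros. The indicator vector of $I\subseteq\cN$ is $\one_I$, and $\ip{\cdot}{\cdot}$ is the usual inner product. We write $\min q$ for the smallest entry of $q$. All statements concern sufficiently small $\eps$. The positive constants $c$ and $C$ may change from line to line, and do not depend on $\eps$ or on the state.

\section{System Model and Preliminaries}\label{sec:model}

We give an abstract model and its two main examples, and then define the quantities in our results.

\subsection{System model}

The queue-length vector $Q(t)\in\mathbb Z_+^N$ evolves in discrete time. There is a finite set $\cA$ of actions, of which a nonempty subset $\cA(q)$ is available in state $q$. If action $a$ is used at time $t$, then
\[
Q(t+1)=Q(t)+\xi(t),
\]
where $\xi(t)$ has law $\nu_a^\eps$ given the past. Available actions never make a queue negative. Each $\nu_a^\eps$ has finite support, and $\nu_a^\eps=\nu_a^0+O(\eps)$. The supports and the sets $\cA(q)$ are the same for all small $\eps\ge0$. We write $\E_a^\eps$ for expectation under $\nu_a^\eps$, and put $\E_a=\E_a^0$ and $m_a=\E_a\xi$.

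There are a vector $y$ with strictly positive entries and a set $\cE\subseteq\cA$ of \emph{efficient} actions with the following properties. The \emph{workload} is $W=\ip yQ$.
\begin{enumerate}
\item[(A1)] \emph{One bottleneck.} $\E_a^\eps\ip y\xi=-\eps$ for $a\in\cE$, and $\ip y{m_a}>0$ for $a\notin\cE$. For some $B$, all efficient actions are available whenever $\min q\ge B$.
\item[(A2)] \emph{Pooling.} The convex hull of $\{m_a:a\in\cE\}$ contains a neighborhood of $0$ in the hyperplane orthogonal to $y$.
\item[(A3)] \emph{Fixed variance.} There are $\sigma^2$ and $v\in\mathbb R^N$ such that $\E_a\ip y\xi^2=\sigma^2+\ip v{m_a}$ for all $a\in\cE$.
\item[(A4)] \emph{Nondegeneracy.} Let $p\ge0$ be nonzero. If $\ip p\xi$ vanishes identically under some efficient action, then under another efficient action it is nonnegative and not identically zero.
\item[(A5)] \emph{Reachability.} For every $K$ there is $n_K$ such that, from any state, a state with $\min q\ge K$ can be reached in at most $n_K$ possible transitions.
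\end{enumerate}
Condition (A3) ensures that all balanced mixtures of efficient actions give the workload the same variance.

\subsubsection{Load balancing}
This is the model of~\cite{ZTS}, with a holding cost attached to each queue. In each slot the dispatcher chooses a queue, which receives a batch of $A$ tasks. Server $i$ then offers $S_i$ units of service. These variables are bounded, nonnegative, integer valued, mutually independent and i.i.d.\ over time. We assume $\E S_i=\mu_i>0$, $\E A=\sum_i\mu_i-\eps$ and $\Prob(A=0)>0$. The law of $A$ has fixed support and varies by $O(\eps)$. Here $y=\one_{\cN}$.

\subsubsection{Parallel servers}
This is the Markovian case of the model in~\cite{HL,BW2}. Class $i$ has Poisson arrivals of rate $(1-\eps)\lambda_i>0$. Server $k$ processes class $i$ at exponential rate $\mu_{ik}\ge0$, and preemption is allowed. For a vector $y>0$ let $z_k=\max_i y_i\mu_{ik}>0$, let $\cN_k$ be the set of maximizers, and put
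\[
z(I)=\sum_{k:\,\cN_k\subseteq I}z_k .
\]
We assume critical load and pooling in the following form: for some $y>0$,
\begin{equation}\label{eq:hall}
\ip y\lambda=z(\cN)=1,\qquad
\sum_{i\in I}\lambda_iy_i>z(I)\quad\text{for }\emptyset\ne I\subsetneq\cN .
\end{equation}
We choose the time unit so that the total event rate is at most one, and uniformize at rate one. This does not change stationary distributions.

\subsection{Preliminaries}

Let $h>0$ be the vector of holding costs, and define
\[
c_*=\min_i h_i/y_i,\qquad g=h-c_*y,\qquad \cX=\{i:g_i>0\}.
\]
The buffers in $\cX$ are \emph{expensive}, and the others are \emph{cheap}. At least one buffer is cheap.

\begin{definition}[Steady state]
A steady state is a joint law of $(Q,a)$ with $a\in\cA(Q)$ and $\E W<\infty$, such that $Q+\xi$ has the law of $Q$ when $\xi$ is drawn from $\nu_a^\eps$. Its cost and excess cost are
\[
J=\E\ip hQ,\qquad R=J-\frac{c_*\sigma^2}{2\eps}.
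\]
The infimum of $J$ over all steady states is $J^*(\eps)$.
\end{definition}

Every steady state is a stationary distribution of a randomized stationary policy. Section~\ref{sec:gen} shows that history-dependent policies cannot have average cost below $J^*(\eps)$.

The capacity wasted by action $a$ is $\ell_a=\eps+\E_a^\eps\ip y\xi$. It is zero on $\cE$, and lies between two positive constants elsewhere. Put
\[
\Gamma=\frac1\eps\,\E[W\ell_a].
\]

\begin{lemma}\label{lem:basic}
Uniformly over all steady states:
\begin{enumerate}[(a)]
\item $\E\ell_a=\eps$, and hence $\Prob(a\notin\cE)\le C\eps$;
\item $\E W=\sigma^2/(2\eps)+\Gamma+O(1)$, and hence $R=\ip g{\E Q}+c_*\Gamma+O(1)$;
\item $\Prob(1+W\le w)\le C\eps w$ for all $w>0$, and hence $\E\log^+\frac1{\eps(1+W)}\le C$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:basic}.\end{proof}

Thus $\Gamma$ is the mean workload at which capacity is wasted. Part (b) gives $R\ge-C$, so $c_*\sigma^2/(2\eps)$ is a lower bound on the cost up to a constant. We call it the resource-pooled cost.

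\begin{definition}[Heavy-traffic optimality]
A family of steady states is heavy-traffic optimal if $\eps R\to0$ as $\eps\downarrow0$.
\end{definition}

Our results are expressed through the function
\[
H(p)=\min_{a\in\cE}\E_a e^{-\ip p\xi}-1,\qquad p\in\mathbb R^N .
\]

\begin{definition}[Stock region]
Let
\[
\cP=\{p\in\mathbb R_+^{\cX}:p\ne0,\ H(p)\ge0\},\qquad
\cD=\{x\in\mathbb R_+^{\cX}:\ip px\ge1\text{ for all }p\in\cP\},
\]
and let $\kappa=2\min_{x\in\cD}\ip gx$.
\end{definition}

The set $\cD$ is closed and convex, and increasing a coordinate keeps a point in it. It is nonempty because $\cP$ is bounded away from the origin (Appendix~\ref{app:H}). Its interior is taken in $\mathbb R^{\cX}$. We have $\kappa>0$ exactly when $\cP\ne\emptyset$.

\section{Main Results}

We state the necessary and the sufficient condition, combine them to find the optimal cost, and then turn to the examples.

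\subsection{Necessary condition}

\begin{theorem}\label{thm:nec}
Assume (A1)--(A5). For each $p\in\cP$ there is $C_p$ such that, for small $\eps$, every steady state satisfies
\begin{equation}\label{eq:nec}
\ip p{\E Q}\ge2\log(1/\eps)-\log(1+\Gamma)-C_p .
\end{equation}
In particular:
\begin{enumerate}
\item A heavy-traffic optimal family has $\ip p{\E Q}-\log(1/\eps)\to\infty$ for every $p\in\cP$. Every limit point of $(\E Q_i/\log(1/\eps))_{i\in\cX}$ lies in $\cD$.
\item If $R\le\eps^{s-2-o(1)}$ with $1\le s\le2$, then every such limit point lies in $s\cD$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{sec:pnec}.\end{proof}

The intuition is as follows. For $p\in\cP$, no efficient action gives $e^{-\ip pQ}$ a negative drift at critical load. A stock $q$ is therefore exhausted at a rate of at least about $e^{-\ip pq}$, whatever the controller does. Wasting capacity at rate $\iota$ reduces the slack from $\eps$ to $\eps-\iota$, which raises the cost by about $\iota/\eps^2$. First-order optimality thus needs $\iota\ll\eps$, and a logarithmic excess cost needs $\iota\le\eps^{2-o(1)}$. This is the source of the factor $2$ in $\kappa$.

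\begin{remark}
With equal holding costs, as in~\cite{ZTS}, the set $\cX$ is empty and Theorem~\ref{thm:nec} imposes no constraint. The conjecture in that paper concerns the threshold of one particular policy, and we make no claim about it.
\end{remark}

\subsection{Sufficient condition}

Theorem~\ref{thm:nec} treats each $p$ separately, and different $p$ may call for different actions. We now show that one policy can meet all these constraints at once.

Fix $x\in\operatorname{int}\cD$ and $s>1$. The policy has further parameters $\bar x$, $L$, $K$, $\delta$ and $w_0$. Set $x_i=\bar x$ for cheap buffers. Buffer $i$ has threshold $x_iM(q)$ and normalized shortfall $u_i$, where
\[
M(q)=s\log\big(w_0+\ip yq\big),\qquad u_i=M(q)-q_i/x_i .
\]
Define
\[
\alpha_i=\frac{e^{u_i/L}}{1+\sum_{j\in\cN}e^{u_j/L}},\qquad
\beta_i=\frac{\one\{i\in\cX\}\,e^{-u_i/L}}{1+\sum_{j\in\cX}e^{-u_j/L}},\qquad
p_i(q)=\frac{\alpha_i-\delta\beta_i}{x_i}.
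\]

\begin{definition}
The Dynamic Logarithmic Threshold (DLT) policy has two modes.
\begin{enumerate}[(a)]
\item In normal mode it uses an efficient action that minimizes $\E_ae^{-\ip{p(q)}\xi}$. It switches to refill mode on reaching a state with $\min q<B$.
\item In refill mode it uses a uniformly random available action. It switches to normal mode on reaching a state with $\min q\ge K$, where $K\ge B$.
\end{enumerate}
\end{definition}

The queue lengths and the mode form a Markov chain $Z(t)$.

\begin{theorem}\label{thm:suf}
Assume (A1)--(A5). Let $x\in\operatorname{int}\cD$, and let $s>1$ with $s\ne2$. The parameters of DLT can be chosen independently of $\eps$ so that the following holds for small $\eps$. The chain $Z$ has a stationary distribution, and each of its stationary distributions gives a steady state with
\begin{align*}
\E Q_i&=s\,x_i\log(1/\eps)+O(1)\qquad(i\in\cX),\\
R&=s\ip gx\log(1/\eps)+O(1+\eps^{s-2}).
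\end{align*}
In particular, DLT is heavy-traffic optimal.
\end{theorem}
\begin{proof}See Section~\ref{sec:psuf}.\end{proof}

Every interior point of $\cD$ has the form $sx$ with $x\in\operatorname{int}\cD$ and $s$ slightly larger than one. So the necessary and sufficient conditions differ only on the boundary of $\cD$.

The main step is a state-space collapse bound with the correct exponent. Define
\[
G^-=L\log\Big(1+\sum_{i\in\cN}e^{u_i/L}\Big),\qquad
G^+=L\log\Big(1+\sum_{i\in\cX}e^{-u_i/L}\Big),\qquad G=G^-+\delta G^+ .
\]
These are smooth versions of the largest shortfall and the largest surplus.

\begin{proposition}\label{prop:ssc}
In the setting of Theorem~\ref{thm:suf}, the parameters and a constant $\gamma\in(0,1)$ can be chosen independently of $\eps$ so that, for small $\eps$, there is a finite function $F$ of the state $z=(q,\text{mode})$ with
\[
F(z)\ge c\,e^{G(q)},\qquad
\E[F(Z(t+1))\mid Z(t)=z]\le(1-\gamma)F(z)+C .
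\]
\end{proposition}
\begin{proof}See Section~\ref{sec:pssc}.\end{proof}

The reason is geometric. With $M$ held fixed, the negative gradient of $G^-$ in the expensive coordinates lies in the simplex
\[
\Sigma_x=\{p\in\mathbb R_+^{\cX}:\ip px\le1\}.
\]
Since $x$ is interior to $\cD$, this simplex misses $\cP$. Whichever buffers are running low, some efficient action therefore reduces $e^{G}$ on average.

\subsection{The optimal cost}

\begin{theorem}\label{thm:cost}
Under (A1)--(A5),
\[
J^*(\eps)=\frac{c_*\sigma^2}{2\eps}+\big(\kappa+o(1)\big)\log\frac1\eps .
\]
If finitely many vectors of $\cP$ suffice to define $\cD$, then also
\[
J^*(\eps)\ge \frac{c_*\sigma^2}{2\eps}+\kappa\log\frac1\eps-C.
\]
\end{theorem}
\begin{proof}See Section~\ref{sec:pcost}.\end{proof}

In both examples $\cD$ is a polyhedron, with at most one constraint for each group of expensive buffers.

\begin{theorem}\label{thm:lp}
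The two examples of Section~\ref{sec:model} satisfy (A1)--(A5), and both conclusions of Theorem~\ref{thm:cost} apply to them.
\begin{enumerate}
\item For load balancing, $\sigma^2=\operatorname{Var}A+\sum_i\operatorname{Var}S_i$ and
\[
\cD=\Big\{x\ge0:\ \sum_{i\in I}x_i\ge1/\theta_I\ \text{ for }\emptyset\ne I\subseteq\cX\Big\}.
\]
Here $\theta_I$ is the positive root of $\E\exp\big(\theta(\sum_{i\in I}S_i-A)\big)=1$, and $A$ has its law at $\eps=0$.
\item For parallel servers, $\sigma^2=2\sum_i\lambda_iy_i^2$ and
\[
\cD=\Big\{x\ge0:\ \sum_{i\in I}x_i\log(1+y_i\theta_I)\ge1\ \text{ for }I\subseteq\cX\text{ with }z(I)>0\Big\}.
\]
Here $\theta_I$ is the positive root of $\sum_{i\in I}\lambda_iy_i/(1+y_i\theta)=z(I)$. Thus $\kappa>0$ if and only if $\cN_k\subseteq\cX$ for some server $k$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{sec:plp}.\end{proof}

The group constraints matter. Take three queues with Bernoulli$(\mu)$ services, two of them expensive, and critical arrivals that are Bernoulli$(3\mu)$. As $\mu\to0$, $\theta_I\to\log(3/|I|)$. Each expensive queue alone then requires $x_i\ge1/\log3\approx0.91$. Together they require a total of $1/\log(3/2)\approx2.47$.

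Finally, consider the two-class, two-server system of~\cite{H,BW1}. Server 1 can process only class 1, and server 2 can process both classes. Assume \eqref{eq:hall}, and assume that class 1 is expensive:
\[
g_1=h_1-h_2\mu_{22}/\mu_{12}>0 .
\]
Put $\theta=\log(\lambda_1/\mu_{11})$, which is positive by \eqref{eq:hall}. Under the \emph{threshold policy} with integer $r\ge1$, server 1 works whenever $Q_1>0$. Server 2 serves class 1 when $Q_1>r$. Otherwise it serves class 2, or idles if $Q_2=0$. In the \emph{work-conserving version}, server 2 also serves class 1 when $Q_2=0$ and $Q_1\ge2$.

\begin{theorem}\label{thm:N}
In this Markovian two-server system:
\begin{enumerate}
\item If $r=o(1/\eps)$, then either version of the threshold policy is heavy-traffic optimal if and only if $\theta r-\log(1/\eps)\to\infty$.
\item The optimal cost is
\[
J^*(\eps)=\frac{c_*\sigma^2}{2\eps}+\frac{2g_1}{\theta}\log\frac1\eps+O(1).
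\]
The work-conserving version with $r=\lceil(2/\theta)\log(1/\eps)\rceil$ has cost $J^*(\eps)+O(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{sec:pN}.\end{proof}

\section{Generalizations}\label{sec:gen}

The results are not restricted to stationary policies or to single-hop systems.

(i) \emph{History-dependent policies.} Take any nonanticipating policy and a fixed initial state. Suppose that $\liminf_T T^{-1}\sum_{t<T}\E\ip h{Q(t)}$ is finite. Along a sequence attaining this limit, the time-averaged laws of $(Q(t),a(t))$ are tight. The averaged laws of $Q(t)$ and $Q(t+1)$ differ by at most $1/T$ in total variation. So any limit law is invariant, and by Fatou's lemma its cost is at most the above limit. Hence $J^*(\eps)$ is a lower bound on the average cost of every policy.

(ii) \emph{Multiclass networks.} Consider an open network of single-server stations with preemption and idling allowed. Class $i$ belongs to one station, has exponential service rate $\mu_i$, and has external Poisson arrivals of rate $(1-\eps)\lambda_i\ge0$. Routing follows a transient matrix $\Pi$, and every class receives traffic. At $\eps=0$ one station has load one and the others have smaller load. Let $y_i$ be the mean remaining work of a class $i$ task at that bottleneck, and assume $y>0$.

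After uniformization, (A1) holds with the efficient actions being those that keep the bottleneck busy. If $a$ is the indicator vector of the classes in service, then
\[
m_a=\lambda-(\mathrm{Id}-\Pi^{\mathsf T})\operatorname{diag}(\mu)\,a .
\]
This affine map is invertible. The allocation with zero drift is positive and has slack at every other station, so it is relatively interior to the hull of the efficient allocations. This gives (A2). The quantity $\E_a\ip y\xi^2$ is affine in $a$, hence in $m_a$, which gives (A3).

For (A4), suppose $\ip p\xi\equiv0$ under an efficient action. Then no external arrivals enter the support of $p$, so some class $j$ outside the support routes into it. Switching the station of $j$ to class $j$ gives the required action. Condition (A5) holds because tasks can be brought in and moved to any buffer one at a time. Theorems~\ref{thm:nec}--\ref{thm:cost} therefore apply.

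(iii) \emph{Tandem lines.} As an instance of (ii), take $N$ stations in series, with $\mu_k>\mu_N$ for $k<N$ and $h_i>h_1$ for $i>1$. For $p\ge0$ with $p_1=0$,
\[
H(p)=\sum_{k<N}\mu_k\min\{0,e^{p_k-p_{k+1}}-1\}+\mu_N(e^{p_N}-1).
\]
Lemma~\ref{lem:sub} below applies to this function. We have $\theta_I=\infty$ if $N\notin I$, and otherwise $\theta_I=\log\big(\sum_{k\notin I,\,k+1\in I}\mu_k/\mu_N\big)$. The constraint for $I$ follows from the one for its last run of consecutive indices. Hence
\[
\kappa=2\min\Big\{\sum_{i>1}(h_i-h_1)x_i:\ x\ge0,\ \sum_{i>k}x_i\ge\frac1{\log(\mu_k/\mu_N)}\ \text{ for }1\le k<N\Big\}.
\]

\section{Proofs}

The \emph{drift} of a function is its conditional expected change in one step. We use the following standard facts; see \cite[Chapters 11--14]{MT}, in particular Theorem 14.3.7, applied on each recurrent class.

\begin{lemma}\label{lem:foster}
For a Markov chain on a countable space, let $V,f_1,f_2$ be finite nonnegative functions such that the drift of $V$ is at most $f_2-f_1$. Then $\E f_1\le\E f_2$ under every stationary distribution. If $f_1-f_2\ge1$ outside a finite set, then a stationary distribution exists.
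\end{lemma}

\subsection{Proof of Theorem~\ref{thm:nec}}\label{sec:pnec}

Fix $p\in\cP$. Constants in this proof may depend on $p$, but not on the steady state. Put $Y=e^{-\ip p\xi}$, and choose $Y_0$ with $1/Y_0\le Y\le Y_0$. Every efficient action has $\E_aY\ge1$. None has $Y\equiv1$, since (A4) would then give an efficient action with $\E_aY<1$. Thus $\E_a(Y-1)^2\ge c$ for all $a\in\cE$.

We use the bounded test function $\psi(W)\phi(V)$, where
\begin{gather*}
V=\frac{e^{-\ip pQ}}{\eps^2(1+\Gamma)},\qquad
\psi(w)=\min\big\{e^{\sqrt\eps\,w},\ w+\eps^{-1/2},\ \eps^{-1}\big\},\\
\phi(t)=\Big(t-\tfrac{10}9t^{9/10}+\tfrac19\Big)\one\{t\ge1\}.
\end{gather*}
The function $\phi$ is convex and nondecreasing, with $0\le\phi(t)\le t$ and $\phi''(t)=t^{-11/10}/10$ for $t>1$. The function $\log\psi$ is $\sqrt\eps$-Lipschitz, and $1\le\psi(w)\le e(1+w)$. Moreover,
\[
\log\frac1{\eps\psi(W)}\le\log(1/\eps)\,\one\{W\le\eps^{-1/2}\log(1/\eps)\}+\log^+\frac1{\eps(1+W)} .
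\]
Lemma~\ref{lem:basic}(c) therefore gives
\begin{equation}\label{eq:logpsi}
\E\log\psi(W)\ge\log(1/\eps)-C .
\end{equation}

One step replaces $V$ by $VY$. Let $a\in\cE$. If $V\ge Y_0$, Taylor's formula gives
\[
\E_a\phi(VY)-\phi(V)\ge\phi'(V)V(\E_aY-1)+cV^{9/10}\E_a(Y-1)^2\ge cV^{9/10}.
\]
If $V<Y_0$, the left side is nonnegative by Jensen's inequality. In both cases it is at least $cV^{9/10}-C$. Hence
\begin{align*}
\E_a^\eps\big[\psi(W+\ip y\xi)\phi(VY)\big]-\psi(W)\phi(V)
&\overset{(a)}\ge\psi(W)\big[(1-C\sqrt\eps)\E_a\phi(VY)-\phi(V)\big]\\
&\ge\psi(W)\big[cV^{9/10}-C-C\sqrt\eps\,V\big]\\
&\overset{(b)}\ge\psi(W)\big[cV^{9/10}-C\big].
\end{align*}
Here (a) uses the Lipschitz bound on $\log\psi$ and $\nu_a^\eps\ge(1-C\eps)\nu_a^0$. Step (b) holds because $V\le\eps^{-2}$ implies $\sqrt\eps\,V\le\eps^{3/10}V^{9/10}$.

For $a\notin\cE$ the drift is at least $-\psi(W)V$, and $V^{9/10}\le1+V$. The mean drift is zero, so
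\begin{align*}
\E[\psi(W)V^{9/10}]
&\le C\,\E\psi(W)+C\,\E[\psi(W)V;\,a\notin\cE]\\
&\le\frac C\eps+\frac{C\,\E[1+W;\,a\notin\cE]}{\eps^2(1+\Gamma)}\le\frac C\eps .
\end{align*}
The last step uses Lemma~\ref{lem:basic}(a) and the definition of $\Gamma$. Jensen's inequality and \eqref{eq:logpsi} now give $\E\log V\le C$, which is \eqref{eq:nec}.

Lemma~\ref{lem:basic}(b) gives $1+\Gamma\le C(1+R^+)$. Substituting this in \eqref{eq:nec} proves both consequences. \qed

\subsection{Proof of Theorem~\ref{thm:suf}}\label{sec:psuf}

Take the parameters and the function $F$ from Proposition~\ref{prop:ssc}. In refill mode some queue is shorter than $K$, so $G\ge\max_iu_i\ge M-C$. Hence $F\ge c(1+W)^s$ in that mode.

Choose a constant $w_1\ge1$ so large that $(w_1+W)^{1-s}$ changes by a factor of at most $1+\gamma/2$ in one step. Put $f=(w_1+W)^{1-s}F$. Then
\begin{equation}\label{eq:f}
\text{drift of }f\le-\tfrac\gamma2f+C(1+W)^{1-s},\qquad
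f\ge c(1+W)\ \text{ in refill mode}.
\end{equation}

Only efficient actions are used in normal mode. So the drift of $W^2$ is at most $-2\eps W+C+CW\one\{\text{refill}\}$. By \eqref{eq:f}, for a large constant $C_0$ the drift of $W^2+C_0f$ is at most $-2\eps W+C$. By Lemma~\ref{lem:foster} a stationary distribution exists, and each one has $\E W\le C/\eps$. It therefore gives a steady state, and Lemma~\ref{lem:basic} applies.

Now
\begin{align*}
\eps\Gamma\le C\,\E f
&\overset{(a)}\le C\,\E(1+W)^{1-s}\\
&\overset{(b)}\le C\int_1^\infty w^{-s}\min\{1,\eps w\}\,dw
\le C(\eps+\eps^{s-1}).
\end{align*}
Here (a) follows from \eqref{eq:f} and Lemma~\ref{lem:foster}, and (b) from Lemma~\ref{lem:basic}(c). Thus $\Gamma=O(1+\eps^{s-2})$.

Proposition~\ref{prop:ssc} and Lemma~\ref{lem:foster} also give $\E e^G\le C$. For $i\in\cX$ we have $G\ge\delta|u_i|$, so $\E|Q_i-x_iM|\le C$. Finally, $\E M=s\log(1/\eps)+O(1)$. The upper bound follows from Jensen's inequality and $\E W\le C/\eps$, and the lower bound from Lemma~\ref{lem:basic}(c). This proves the formula for $\E Q_i$. Lemma~\ref{lem:basic}(b) gives the formula for $R$. \qed

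\subsection{Proof of Proposition~\ref{prop:ssc}}\label{sec:pssc}

For $p\in\mathbb R^N$ use the norm $\norm p=\max_i|p_i|/y_i$. Call $p$ \emph{spread} if
\[
\max_ip_i/y_i-\min_ip_i/y_i\ge\norm p/2 .
\]

\begin{lemma}\label{lem:H}
For $x\in\operatorname{int}\cD$ there are $\eta,c_1>0$ such that $H(p)\le-c_1\norm p$ for every spread $p$ within distance $\eta$ of $\Sigma_x$.
\end{lemma}
The proof is in Appendix~\ref{app:H}.

\medskip\noindent\emph{Step 1: the parameters.}
Set $\bar x=1/(\eta\min y)$. Let $x_{\min}$ and $x_{\max}$ be the extreme entries of the extended vector $x$. We choose $L$ in Step 2, then $K$ and $\delta$ in Step 3, subject to
\[
L\ge1,\qquad \delta\le\min\{1/4,\ \eta\,x_{\min}\min y\}.
\]
Last, we take $w_0\ge1$ so large that $M\ge K/x_{\max}$ everywhere and $M$ changes by at most $\delta/L$ per step.

With these choices, $p(q)$ is within distance $\eta$ of the point $(\alpha_i/x_i)_{i\in\cX}\in\Sigma_x$. Each $u_i$, and hence each of $G^-$ and $G^+$, changes by at most a constant $C_1\ge1$ per step. The constant $C_1$, and the constants $C_2$ and $c_2$ below, do not depend on $L$, $K$, $\delta$ or $w_0$.

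\medskip\noindent\emph{Step 2: normal mode.}
Put $\omega=\delta+\sum_i\alpha_i$. As a function of $u$, $G^-$ has gradient $\alpha$ and Hessian $(\operatorname{diag}\alpha-\alpha\alpha^{\mathsf T})/L$. Along the segment traversed in one step, each $\alpha_i$ changes by a factor of at most $e^{2C_1}$. Likewise, $G^+$ has gradient $-\beta$ and a Hessian of norm at most $1/L$. The change in $M$ contributes at most $2\delta/L$ to the linear term. Taylor's formula gives
\begin{equation}\label{eq:taylor}
G(q+\xi)-G(q)\le-\ip{p(q)}\xi+C_2\,\omega/L .
\end{equation}

We claim that there is a constant $G_0$, which may depend on all the parameters, such that
\begin{equation}\label{eq:Hneg}
H(p(q))\le-c_2\,\omega\qquad\text{whenever }G(q)\ge G_0 .
\end{equation}
We first show that, for large $G$,
\begin{equation}\label{eq:size}
\sum_ix_i|p_i(q)|=\sum_i|\alpha_i-\delta\beta_i|\ge\frac{\omega}{12N}.
\end{equation}
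If $\sum_i\alpha_i\ge2\delta$, the sum is at least $\sum_i\alpha_i-\delta\ge\omega/3$. Otherwise $\sum_i\alpha_i<1/2$, so $G^-\le L\log2$ and $G^+$ must be large. The index $i\in\cX$ with the smallest $u_i$ then has $\beta_i\ge1/(N+1)$ and $\alpha_i\le e^{u_i/L}\le\delta/(4N)$. Its term alone is at least $\delta/(4N)\ge\omega/(12N)$. This proves \eqref{eq:size}.

Next, $p(q)$ is spread for large $G$. Indeed, only finitely many states have workload below a given bound, so $W$ is large. Some buffer $j$ has $y_jq_j\ge W/N$, while $M$ grows only logarithmically in $W$. Hence $p_j(q)\le e^{u_j/L}/x_j$, and this bound tends to zero as $W\to\infty$. By \eqref{eq:size} and $\omega\ge\delta$, we may assume $p_j(q)/y_j\le\norm{p(q)}/2$. This proves the spread condition if the norm is attained at a positive entry. If it is attained at a negative entry, the condition holds because $p_i(q)\ge0$ at a cheap buffer. Lemma~\ref{lem:H} and \eqref{eq:size} now give \eqref{eq:Hneg}.

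Choose $L\ge2C_2/c_2$, and let $a$ be the action used in normal mode. If $G(q)\ge G_0$, then \eqref{eq:taylor} and \eqref{eq:Hneg} give, for small $\eps$,
\[
\E_a^\eps e^{G(q+\xi)-G(q)}\le e^{C_2\omega/L}(1-c_2\omega+C\eps)\le e^{-c_2\delta/4}.
\]
If $G(q)<G_0$, then $G(q+\xi)\le G_0+2C_1$. So in every normal state
\begin{equation}\label{eq:normal}
\E_a^\eps e^{G(q+\xi)}\le e^{-c_2\delta/4}e^{G(q)}+C .
\end{equation}

\medskip\noindent\emph{Step 3: refill mode.}
Choose $K\ge B$ such that
\[
K/x_{\max}\ge B/x_{\min}+L\log(N+1)+1 .
\]
Start in refill mode at $q$, and let $\tau$ be the time at which the mode ends. By (A5), $\Prob_q(\tau\le n_K)$ is bounded below, uniformly in $q$ and small $\eps$. So $\tau$ has a uniform geometric tail. Its law does not depend on $\delta$ or $w_0$. Choose $\delta$ so small that $\E_qe^{3C_1\delta\tau}\le e$ for all such $q$ and $\eps$.

At the start, $G^-(q)\ge M(q)-\min q/x_{\min}$. At the end, since $M\ge K/x_{\max}$,
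\[
G^-(Q(\tau))\le M(Q(\tau))-K/x_{\max}+L\log(N+1).
\]
In between, $M$ increases by at most $\delta\tau$ and $\delta G^+$ by at most $C_1\delta\tau$. Therefore
\begin{equation}\label{eq:refill}
G(Q(\tau))-G(q)\le\frac{\min q-B}{x_{\min}}-1+2C_1\delta\tau .
\end{equation}
Define
\[
F(q,\text{normal})=e^{G(q)},\qquad
F(q,\text{refill})=\E_q\big[e^{\delta\tau+G(Q(\tau))}\big].
\]
By \eqref{eq:refill}, $F$ is finite, and $F(q,\text{refill})\le e^{G(q)}$ when $\min q<B$. Refill mode is entered only at such states. So \eqref{eq:normal} gives the required drift bound in normal mode. In refill mode, the Markov property shows that the expected next value of $F$ is exactly $e^{-\delta}F$. Finally, restricting the expectation to $\{\tau\le n_K\}$ gives $F(q,\text{refill})\ge ce^{G(q)}$. \qed

\subsection{Proof of Theorem~\ref{thm:cost}}\label{sec:pcost}

For $s>2$ and $x\in\operatorname{int}\cD$, Theorem~\ref{thm:suf} gives steady states with $R=s\ip gx\log(1/\eps)+O(1)$. The coefficient $s\ip gx$ can be made arbitrarily close to $\kappa$. This proves the upper bound.

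For the lower bound, suppose that $R\le\kappa'\log(1/\eps)$ along a sequence $\eps\to0$. By Lemma~\ref{lem:basic}(b), $\Gamma=O(\log(1/\eps))$. The same lemma shows that $(\E Q_i/\log(1/\eps))_{i\in\cX}$ is bounded and has a limit point $\hat x$ with $\ip g{\hat x}\le\kappa'$. By \eqref{eq:nec}, $\hat x\in2\cD$. Hence $\kappa'\ge\kappa$.

Suppose now that finitely many vectors of $\cP$ define $\cD$. Then \eqref{eq:nec} holds for all of them with one constant. By homogeneity,
\[
\ip g{\E Q}\ge\frac\kappa2\big(2\log(1/\eps)-\log(1+\Gamma)-C\big).
\]
Lemma~\ref{lem:basic}(b) gives $R\ge\kappa\log(1/\eps)+c_*\Gamma-\frac\kappa2\log(1+\Gamma)-C$. The sum of the two terms in $\Gamma$ is bounded below on $[0,\infty)$. \qed

\subsection{Proof of Theorem~\ref{thm:lp}}\label{sec:plp}

An \emph{order cone} is the set of vectors in $\mathbb R_+^{\cX}$ whose entries are nonincreasing along a given ordering of $\cX$.

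\begin{lemma}\label{lem:sub}
Let $\Phi$ be convex on each order cone, with $\Phi(0)=0$. For each nonempty $I\subseteq\cX$, let $\theta_I\in(0,\infty]$ be such that $\Phi(\theta\one_I)<0$ for $0<\theta<\theta_I$. Then every nonzero $t\ge0$ with $\Phi(t)\ge0$ dominates, coordinate by coordinate, a convex combination of the vectors $\theta_I\one_I$ with $\theta_I<\infty$.
\end{lemma}
\begin{proof}
Write $t=\sum_Ib_I\one_I$, where $b_I>0$ and $I$ runs over the distinct nonempty sets $\{i:t_i\ge b\}$, $b>0$. These indicator vectors lie in one order cone. Suppose $\sum_Ib_I/\theta_I<1$. Choose finite $\theta_I'\in(0,\theta_I)$ with $\sum_Ib_I/\theta'_I\le1$. Convexity gives
\[
\Phi(t)\le\sum_I\frac{b_I}{\theta'_I}\,\Phi(\theta'_I\one_I)<0,
\]
a contradiction. So $\sum_Ib_I/\theta_I\ge1$. Normalizing the weights $b_I/\theta_I$ gives the claim.
\end{proof}

\noindent\emph{Load balancing.}
An action consists of a destination $j$ and the vector of queue lengths truncated at the largest possible service. Together these determine the law of the increment. If unused service is impossible, we identify the action with the efficient action $j$, whose increment is $A\one_{\{j\}}-S$. Every other action has positive mean unused service. This gives (A1).

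We have $m_j=(\sum_i\mu_i)\one_{\{j\}}-\mu$, which gives (A2). Under every efficient action $\ip y\xi=A-\sum_iS_i$, so (A3) holds with $v=0$. For nonzero $p\ge0$, we have $\ip p\xi<0$ when $A=0$ and all $S_i>0$, which gives (A4). For (A5), let every batch take its largest value and every service its smallest. Route a fraction $\mu_i/\sum_j\mu_j$ of the batches to queue $i$. The largest batch exceeds $\sum_j\mu_j$, so every queue grows at a positive linear rate.

The minimum in $H(p)$ is attained by routing to a largest entry of $p$. So $H(p)$ has the sign of
\[
\Phi(p)=\log\E e^{-A\max_ip_i}+\sum_i\log\E e^{p_iS_i},
\]
which is convex on order cones. For nonempty $I\subseteq\cX$, the variable $\sum_{i\in I}S_i-A$ has negative mean and is positive with positive probability. So $\theta_I$ exists, and $\theta_I\one_I\in\cP$. By Lemma~\ref{lem:sub}, these vectors suffice to define $\cD$.

\medskip\noindent\emph{Parallel servers.}
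An action is efficient if each server $k$ works on a class in $\cN_k$. Then (A1) follows from \eqref{eq:hall}. Consider the vectors $b$ of workload processing rates, one entry per class, obtained by mixing efficient actions. By the max-flow min-cut theorem they form the set
\[
\Big\{b:\ \sum_ib_i=1,\ \sum_{i\in I}b_i\ge z(I)\text{ for all }I\subseteq\cN\Big\}.
\]
By \eqref{eq:hall}, $(\lambda_iy_i)_i$ is in its relative interior, which gives (A2). The total service rate of class $i$ is $\lambda_i-m_{a,i}$, so $\E_a\ip y\xi^2=\sum_iy_i^2(2\lambda_i-m_{a,i})$. This is (A3). Conditions (A4) and (A5) hold because every class has arrivals.

Substitute $p_i=\log(1+y_it_i)$, with $t_i=0$ for cheap classes. Then
\begin{align*}
H(p)&=\sum_i\lambda_i(e^{-p_i}-1)+\sum_k\min_{i\in\cN_k}\mu_{ik}(e^{p_i}-1)\\
&=-\sum_i\frac{\lambda_iy_it_i}{1+y_it_i}+\sum_kz_k\min_{i\in\cN_k}t_i=:\Phi(t).
\end{align*}
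This function is convex on order cones, and
\[
\Phi(\theta\one_I)=\theta\Big(z(I)-\sum_{i\in I}\frac{\lambda_iy_i}{1+y_i\theta}\Big).
\]
By \eqref{eq:hall} it is negative up to the stated root $\theta_I$. If $z(I)=0$, it is negative for all $\theta>0$. For $x\ge0$, the function $\ip px=\sum_ix_i\log(1+y_it_i)$ is concave and nondecreasing in $t$. By Lemma~\ref{lem:sub}, it is at least one on all of $\cP$ if and only if it is at least one at the points $t=\theta_I\one_I$ with $z(I)>0$. \qed

\subsection{Proof of Theorem~\ref{thm:N}}\label{sec:pN}

Condition \eqref{eq:hall} gives $y_1\mu_{12}=y_2\mu_{22}$, $\mu_{11}<\lambda_1<\mu_{11}+\mu_{12}$ and $\lambda_2<\mu_{22}$. By Theorem~\ref{thm:lp} and its proof, $(\theta,0)\in\cP$ and $\kappa=2g_1/\theta$.

Above $r$, both servers work on class 1. In any steady state the probabilities $\Prob(Q_1=k)$, $k\ge r$, therefore decay geometrically with ratio at most $\lambda_1/(\mu_{11}+\mu_{12})$. Thus
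\begin{equation}\label{eq:Q1}
\E Q_1\le r+C .
\end{equation}
Together with Theorem~\ref{thm:nec}, this proves necessity in part 1.

Now suppose that $r=o(1/\eps)$ and $\theta r-\log(1/\eps)\to\infty$. Put $\varrho=(1-\eps)\lambda_1/\mu_{11}$. Then $\varrho^{-r}\sim e^{-\theta r}=o(\eps)$. Define
\[
f(q)=q_2\,\chi(q_1),\qquad \chi(k)=(\varrho^{-k}-\varrho^{-r})^+ .
\]
Suppose $q_2>0$. The drift of $\chi(Q_1)$ equals $-\mu_{11}(\varrho-1)$ at $q_1=0$, equals $\mu_{11}(\varrho-1)\varrho^{-r}$ at $q_1=r$, and is zero elsewhere. Wherever $\chi(q_1)>0$, class 2 is in service and $Q_2$ has negative drift. If instead $q_2=0$, only a class 2 arrival changes $f$. The two queues never change in the same step, so
\begin{equation}\label{eq:fN}
\text{drift of }f\le-c\,q_2\one\{q_1=0\}+C\varrho^{-r}q_2+C\varrho^{-q_1}\one\{q_2=0\}.
\end{equation}

Let $r'=r$ for the original policy and $r'=1$ for the work-conserving version. Capacity is wasted only when $q_1=0$, or when $q_2=0$ and $q_1\le r'$. By \eqref{eq:fN}, for a large constant $C_0$ the drift of $W^2+C_0f$ is at most
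\[
-2\eps W+C\varrho^{-r}W+Cr'\le-\eps W+Cr'.
\]
By Lemma~\ref{lem:foster}, a stationary distribution exists and has finite mean.

Taking expectations in \eqref{eq:fN} and using Lemma~\ref{lem:basic}(c), we obtain
\[
\E[Q_2;\,Q_1=0]\le C\varrho^{-r}\E W+C\sum_{k\ge0}\varrho^{-k}\,\Prob(W\le y_1k)\le C\varrho^{-r}\E W+C\eps .
\]
With Lemma~\ref{lem:basic}(a), this gives $\Gamma\le Cr'+C\varrho^{-r}\E W/\eps$. Substitute $\E W\le C/\eps+\Gamma$. Since $\varrho^{-r}=o(\eps)$, the resulting term in $\Gamma$ can be absorbed on the left. Then \eqref{eq:Q1} and Lemma~\ref{lem:basic}(b) give
\[
R\le g_1r+C\big(r'+e^{-\theta r}\eps^{-2}\big).
\]
The right side is $o(1/\eps)$, which completes part 1. For $r'=1$ and $r=\lceil(2/\theta)\log(1/\eps)\rceil$, it is at most $\kappa\log(1/\eps)+C$. The second conclusion of Theorem~\ref{thm:cost} is the matching lower bound, which proves part 2. \qed

\section{Conclusion}

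Under (A1)--(A5), one convex set describes the safety stocks of a network with a pooled bottleneck. First-order optimality requires a stock in $\cD\log(1/\eps)$, and its interior suffices. The least cost is approached by doubling the cheapest such stock. This identifies the second term of the optimal cost. In the two-server system of~\cite{H,BW1} with the shared class expensive, it determines the optimal cost up to a constant.

For general networks we have shown only that the remainder is $o(\log(1/\eps))$, and its true order is open. The proofs also do not cover general renewal primitives, buffers that contribute no work to the bottleneck, or several bottlenecks.

\section*{Appendix}
\appendix

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

In a steady state, $f(Q+\xi)-f(Q)$ has mean zero whenever it is integrable. To see this, truncate $f$ at $\pm n$ and use dominated convergence.

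Taking $f=W$ gives $\E\ell_a=\eps$, which proves (a). Taking $f=Q_i$ gives $\E\xi=0$. By (A3), part (a) and $\nu_a^\eps=\nu_a^0+O(\eps)$,
\[
\E\ip y\xi^2=\sigma^2+\ip v{\E\xi}+O(\eps)=\sigma^2+O(\eps).
\]
Taking $f=W^2$ gives $2\E[W(\ell_a-\eps)]+\E\ip y\xi^2=0$. This proves (b), since $\ip hQ=c_*W+\ip gQ$.

For (c) we may assume $w\ge1$. Let $b$ bound $|\ip y\xi|$, and take $f=((w+b-W)^+)^2$. This is convex and nonincreasing in $W$, so its drift under an efficient action is nonnegative. If also $W\le w$, the drift is at least $\E_a^\eps\ip y\xi^2$. This is at least $c$, because the support is fixed and, by (A1), $\ip y\xi$ does not vanish identically on it. Under any other action the drift is at least $-Cw$. Therefore
\[
c\,\Prob(W\le w,\ a\in\cE)\le Cw\,\Prob(a\notin\cE).
\]
With (a), this gives the first claim in (c). The second follows by integrating the bound $\Prob(1+W\le e^{-t}/\eps)\le Ce^{-t}$ over $t\ge0$. \qed

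\section{Proof of Lemma~\ref{lem:H}}\label{app:H}

By (A2), a fixed small multiple of each vector $\one_{\{i\}}/y_i-\one_{\{j\}}/y_j$ is a convex combination of efficient drifts. Hence, for $\norm p\le1$,
\[
H(p)\le-\max_{a\in\cE}\ip p{m_a}+C\norm p^2
\le-c\Big(\max_i\frac{p_i}{y_i}-\min_i\frac{p_i}{y_i}\Big)+C\norm p^2 .
\]
So there is $r_0>0$ such that $H(p)\le-c\norm p$ for all spread $p$ with $\norm p\le r_0$. Every $p\in\mathbb R_+^{\cX}$ is spread, since it vanishes at a cheap buffer. In particular, $\cP$ is bounded away from the origin.

Let $x\in\operatorname{int}\cD$. Then $x>0$, and $\ip px>1$ for all $p\in\cP$. Thus $H<0$ on the compact set $\Sigma_x\cap\{\norm p\ge r_0/2\}$. By continuity, there is $\eta\in(0,r_0/2)$ such that $H(p)\le-c$ whenever $\norm p\ge r_0$ and $p$ is within distance $\eta$ of $\Sigma_x$. These vectors form a bounded set, so the two estimates together prove the lemma. \qed

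\end{document}
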